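# A Short Proof of Optimal Inference for Rank-based Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a retrieval system for average precision (AP) or normalized discounted cumulative gain (NDCG) requires repeated solution of a loss-augmented inference problem. Mohapatra, Rolínek, Jawahar, Kolmogorov and Kumar showed that, for every QS-suitable loss, an instance with $P$ positive and $N>P$ negative samples can be solved in $O(N\log P)$ time, and that this is optimal among comparison-based algorithms. We give a short proof of their theorem in full generality, for all $P$ and $N$. The proof counts pairs consisting of a positive and a negative sample. The objective is a sum over such pairs, and each level of the recursion settles at least half of the pairs that remain. A geometric series therefore replaces the two bivariate recurrences of the original analysis. The same count also covers random pivots.

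## 1. Introduction

Retrieval systems are commonly evaluated by measures such as AP and NDCG, which depend on the whole ranked list. Two standard ways to train for these measures are the structured hinge loss [3, 11] and direct loss minimization [10]. Both call *loss-augmented inference* at every step, that is, they search for a ranking that maximizes the sum of its score and its loss.

For $P$ positive and $N$ negative samples, Yue *et al.* [11] and Chakrabarti *et al.* [3] gave $O(PN+N\log N)$ procedures for AP and NDCG respectively. Faster procedures for AP followed in [7]. Mohapatra *et al.* [8] then identified the class of *QS-suitable* losses, gave an $O(N\log P+P\log P+P\log N)$ algorithm for it, and stated an $\Omega(N\log P)$ lower bound. Later work such as [9] quotes their running time and trains by other means. We know of no proof of their theorem other than the original.

That proof decomposes the objective twice and establishes monotonicity of the optimal ranks under a tie-breaking rule. It then sets up two recurrences in two variables, one for each class of samples. The first is solved by an induction that needs an auxiliary inequality, and the second induction is left to the reader.

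We keep the algorithm of [8] and simplify the proof in three ways. First, and most importantly, we remove the recurrences. The work at one level of the recursion is bounded both by the number of samples and by the number of unsettled pairs, and the latter halves at each level. Second, we derive correctness from one upper bound on the objective, which the algorithm attains however it breaks ties. Third, we obtain the lower bound from an explicit family of inputs, whose existence is asserted without a construction in [8].

The ingredients have precedents. Observations 1 and 2 below are condensed forms of facts in [7, 8, 11], and the second is the usual Monge argument of matrix searching [1]. Halving the area of a grid at each level is the idea behind Hirschberg's algorithm [4]. Treating the top levels of a recursion tree separately is familiar from analyses of deferred data structures [5] and output-sensitive convex hulls [6]. The counting step of the lower bound is that of [8]. Our contribution is to combine these into a short proof. Apart from merge sort, the only result we assume is linear-time selection [2], which [8] also uses.

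## 2. Background

We first fix the ranking framework, which is that of [8], and then recall the two losses of main interest.

### 2.1. The Ranking Framework

**Input.** We are given a set $\mathcal P$ of $P\ge1$ positive samples and a set $\mathcal N$ of $N\ge1$ negative samples, both unsorted. Each sample $x$ has a real score $\phi(x)$.

**Output.** A ranking $\mathbf R$ is a list of all the samples (a *proper* ranking in [8]). We put $\mathbf R_{x,y}=1$ if $x$ precedes $y$, and $\mathbf R_{x,y}=-1$ otherwise. We write $k_j$ for the number of positives that precede the $j$-th negative of $\mathbf R$. Thus $0\le k_1\le\dots\le k_N\le P$, and $k_j+1$ is the *interleaving rank* of that negative.

**Discriminant Function.** The score of a ranking is

$$F(\mathbf R)=\frac1{PN}\sum_{x\in\mathcal P}\sum_{y\in\mathcal N}\mathbf R_{x,y}\,\big(\phi(x)-\phi(y)\big).\tag{1}$$

**Loss-Augmented Inference.** A loss assigns to each ranking a real number $\Delta(\mathbf R)$, which measures its distance from the ground truth and does not depend on the scores. The problem is to find

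$$\bar{\mathbf R}\in\operatorname*{argmax}_{\mathbf R}\ \Delta(\mathbf R)+F(\mathbf R).\tag{2}$$

**Model of Computation.** Arithmetic operations and comparisons have unit cost. An algorithm is *comparison-based* if its output is determined by the outcomes ($<$, $=$ or $>$) of its comparisons. It may compare any quantities computed from the scores. Inside asymptotic notation, $\log u$ means $\log_2(1+u)$.

### 2.2. Loss Functions

Let $\pi_i$ be the position in $\mathbf R$ of its $i$-th positive. With $D(u)=1/\log_2(1+u)$ and $Z=\sum_{i=1}^PD(i)$, the two losses are

$$\Delta_{AP}(\mathbf R)=1-\frac1P\sum_{i=1}^P\frac{i}{\pi_i},\qquad \Delta_{NDCG}(\mathbf R)=1-\frac1Z\sum_{i=1}^PD(\pi_i).$$

## 3. Optimization over Pairs

This section gives the statements and the algorithm. All proofs are in the Appendix.

### 3.1. QS-Suitable Loss Functions

Following [8], a loss is *QS-suitable* if there are functions $\delta_j:\{1,\dots,P+1\}\to\mathbb R$, for $1\le j\le N$, with three properties.

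- **(C1)** $\Delta(\mathbf R)=\sum_{j=1}^N\delta_j(k_j+1)$ for every ranking $\mathbf R$.
- **(C2)** For each $1\le i\le P$, the increment $d(i,j)=\delta_j(i+1)-\delta_j(i)$ is nondecreasing in $j$.
- **(C3)** Each $d(i,j)$ can be evaluated in constant time.

**Proposition 1** ([8]). *The AP and NDCG losses are QS-suitable.*

The main theorem does not depend on this proposition. We include a proof that treats both losses at once.

### 3.2. Key Observations

Label the positives $x_1,\dots,x_P$ and the negatives $y_1,\dots,y_N$ by decreasing score, breaking ties by input position. Let their scores be $s_1\ge\dots\ge s_P$ and $t_1\ge\dots\ge t_N$. The algorithm sorts the positives, but it learns the label of a negative only when that negative becomes a pivot. Define

$$w(i,j)=\frac{2(s_i-t_j)}{PN}+d(i,j),\qquad W_j(k)=\sum_{i=1}^k w(i,j)\quad(0\le k\le P).$$

The weight $w(i,j)$ is the gain from placing $x_i$ before $y_j$. It is nondecreasing in $j$, by (C2) and the order of the $t_j$.

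**Observation 1.** *There is a constant $C$, independent of $\mathbf R$, such that*

$$\Delta(\mathbf R)+F(\mathbf R)\le C+\sum_{j=1}^NW_j(k_j).$$

*Equality holds if $\mathbf R$ lists each class in the order of its labels.*

It thus suffices to put each $y_j$ at a maximizer of $W_j$ while keeping both classes in order. Placing one negative in this way splits the task in two. Intervals below consist of integers.

**Observation 2.** *Let $k$ maximize $W_m$ on $[a,b]$. Then the maximum of $W_j$ on $[a,b]$ is attained in $[a,k]$ if $j<m$, and in $[k,b]$ if $j>m$.*

### 3.3. Divide and Conquer

Algorithm 1 is the procedure of [8], written so that it prints the ranking. It uses the theorem of Blum *et al.* [2]: the element of any prescribed rank among $n$ totally ordered elements can be found deterministically in $O(n)$ time.

> **Algorithm 1.** Sort the positives and call $\mathrm{Rank}(0,P,0,\mathcal N)$.
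>
> $\mathrm{Rank}(a,b,c,Y)$ arranges the positives $x_{a+1},\dots,x_b$ and the unsorted set $Y=\{y_{c+1},\dots,y_{c+n}\}$.
>
> 1. If $a=b$, print $Y$ in any order and return. If $Y=\emptyset$, print $x_{a+1},\dots,x_b$ and return.
> 2. Select the median $y_m$ of $Y$, where $m=c+\lceil n/2\rceil$. Split the rest of $Y$ into the sets $Y_<$ and $Y_>$ with smaller and larger labels.
> 3. Compute the running sums $\sum_{a<i\le k}w(i,m)$ for $k\in[a,b]$, and choose any $k$ with the largest sum. This $k$ maximizes $W_m$ on $[a,b]$.
> 4. Call $\mathrm{Rank}(a,k,c,Y_<)$, print $y_m$, and call $\mathrm{Rank}(k,b,m,Y_>)$.

### 3.4. Computational Complexity

A positive-negative pair is unsettled as long as its two samples belong to the same call. There are $PN$ such pairs at the start, and their number at least halves at each level. After $\lceil\log_2P\rceil$ levels at most $N$ are left, and all the remaining work is linear. This gives the main theorem of [8].

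**Theorem 2.** *For every QS-suitable loss, Algorithm 1 solves problem (2) in worst-case time $O((N+P)\log P)$. In particular, the time is $O(N\log P+P\log P+P\log N)$, and it is $O(N\log P)$ when $N>P$. Conversely, for every loss, any comparison-based algorithm for problem (2) makes $\Omega(N\log P)$ comparisons in the worst case.*

The term $P\log N$ is always dominated by the other two, so its absence from our first bound is not a speed-up.

## 4. Discussion

We have reproved the theorem of [8] by following a single quantity, the number of unsettled pairs. The argument needs only that this number shrinks by a constant factor at each level. It therefore applies to random pivots as well (Remark 1), and in that form it does not even rely on linear-time selection.

## Appendix

Section A proves that Algorithm 1 is correct, and Section B proves the two complexity bounds. Together they form the whole proof of Theorem 2. Section C proves Proposition 1.

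### A. Justification of Algorithm 1

**Proof of Observation 1.** Let $s'_i$ and $t'_j$ be the scores of the $i$-th positive and the $j$-th negative of $\mathbf R$. The former precedes the latter exactly when $i\le k_j$. Write each sign in (1) as $2\cdot\mathbf 1[i\le k_j]-1$, and write $\delta_j(k_j+1)=\delta_j(1)+\sum_{i\le k_j}d(i,j)$. Collecting in $C$ the terms that do not depend on $\mathbf R$, we get

$$\Delta(\mathbf R)+F(\mathbf R)=C+\sum_{(i,j):\,i\le k_j}\left(\frac{2(s'_i-t'_j)}{PN}+d(i,j)\right).$$

For fixed $j$, the indices $i$ in this sum form an initial segment of $1,\dots,P$, on which $\sum s'_i\le\sum s_i$. For fixed $i$, the indices $j$ form a final segment of $1,\dots,N$, on which $\sum t'_j\ge\sum t_j$. Hence removing the primes cannot decrease the sum. It changes nothing if both classes are in order. $\square$

**Proof of Observation 2.** Recall that $w(i,j)$ is nondecreasing in $j$. If $j<m$ and $k<k'\le b$, summing over $k<i\le k'$ gives

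$$W_j(k')-W_j(k)\le W_m(k')-W_m(k)\le0.$$

If $j>m$ and $a\le k'<k$, summing over $k'<i\le k$ gives

$$W_j(k)-W_j(k')\ge W_m(k)-W_m(k')\ge0.$$

In both cases $k$ is at least as good as $k'$ for $W_j$. $\square$

**Proof of correctness.** We claim that, in the output of any call, the positives preceding $y_j\in Y$ are $x_{a+1},\dots,x_{\kappa_j}$ for some maximizer $\kappa_j$ of $W_j$ on $[a,b]$. This is trivial if the call returns in step 1. Otherwise it holds for $y_m$ by step 3, and for the other negatives by Observation 2 and induction on $|Y|$.

The final output lists each class in order, except within the runs of negatives printed in step 1. Reordering such a run changes neither $\Delta$ nor $F$. By the equality case of Observation 1, the output therefore has value $C+\sum_j\max_kW_j(k)$. By the inequality, no ranking has a larger value. $\square$

### B. Computational Complexity

**Proof of the upper bound.** Sorting the positives takes $O(P\log P)$ time. Say that a call is *active* if it has $p=b-a\ge1$ positives and $n\ge1$ negatives. By [2] and (C3), an active call takes $O(p+n)$ time, including its inactive children and excluding its active ones.

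The two children of an active call divide its $p$ positives between them, and each has at most $n/2$ negatives. Together they contain at most $pn/2$ pairs. Moreover, calls at the same depth have disjoint samples. Summing over the active calls at depth $\ell$, with the root at depth $0$, and using $p+n\le2pn$, we obtain

$$\sum(p+n)\le P+N\qquad\text{and}\qquad\sum(p+n)\le2\sum pn\le\frac{2PN}{2^\ell}.$$

Use the first bound for $\ell<h=\lceil\log_2P\rceil$ and the second for $\ell\ge h$. The total over all depths is at most

$$h(P+N)+\sum_{\ell\ge h}\frac{2PN}{2^\ell}\le h(P+N)+4N=O((N+P)\log P).\qquad\square$$

**Remark 1.** Suppose that step 2 draws the pivot uniformly from $Y$ and finds its label by counting during the split. Section A applies unchanged. If the pivot has rank $u$ in $Y$, the larger part has $\frac{n-1}2+\left|u-\frac{n+1}2\right|$ elements, which is at most $3n/4$ on average. The expected number of pairs at depth $\ell$ is thus at most $PN(3/4)^\ell$. The same sum with $h=\lceil\log_{4/3}P\rceil$ gives expected time $O((N+P)\log P)$.

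#### B.1. Lower Bound

**Proof of the lower bound.** Let $\Lambda=\max_{\mathbf R}\Delta(\mathbf R)-\min_{\mathbf R}\Delta(\mathbf R)$ and $L=PN(\Lambda+1)$. For any $v\in\{0,\dots,P\}^N$, give the $i$-th positive of the input the score $-2iL$, and give the $u$-th negative of the input the score $-(2v_u+1)L$.

Sorting by score makes every term of (1) positive. Compared with this ranking, one that reverses some positive-negative pair loses at least $2L/(PN)>\Lambda$ in $F$ and gains at most $\Lambda$ in $\Delta$. So in every optimal ranking, exactly $v_u$ positives precede the $u$-th negative of the input.

These $(P+1)^N$ inputs therefore require distinct outputs, even if only the interleaving rank of each negative is reported. Since a comparison has at most three outcomes, some input requires at least $N\log_3(P+1)$ comparisons. This completes the proof of Theorem 2. $\square$

### C. Properties of $\Delta_{AP}$ and $\Delta_{NDCG}$

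**Proof of Proposition 1.** Both losses have the form $1-\sum_ig_i(\pi_i)$, with $g_i(u)=i/(Pu)$ or $g_i(u)=D(u)/Z$. Each $g_i$ is convex for $u\ge1$, being the reciprocal of a positive concave function. Put $d(i,j)=g_i(i+j)-g_i(i+j-1)$.

The negatives that follow the $i$-th positive are those with $\pi_i-i<j\le N$, or equivalently with $k_j\ge i$. Telescoping gives

$$-g_i(\pi_i)=-g_i(i+N)+\sum_{j:\,k_j\ge i}d(i,j).$$

Summing over $i$ yields $\Delta(\mathbf R)=C'+\sum_j\sum_{i\le k_j}d(i,j)$ for a constant $C'$. This is (C1) with $\delta_j(k+1)=C'/N+\sum_{i\le k}d(i,j)$. Convexity of $g_i$ gives (C2). Finally, (C3) holds once $Z$ has been computed in $O(P)$ time, where an evaluation of $D$ counts as one operation, as in [8]. $\square$
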